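# Loss Minimization with ℓ₁-Norm Constraint by Randomized Batch Selection: The Same Sparsity in Fewer Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward greedy selection minimizes a convex loss over the $\ell_1$ ball of radius $B$ in $\mathbb R^n$ to accuracy $\epsilon$ using $O(k)$ features and $O(k)$ iterations. Here the features are bounded, $k=\lambda^2B^2/\epsilon^2$ for a $\lambda$-Lipschitz loss, and $k=\beta B^2/\epsilon$ for a loss with $\beta$-Lipschitz derivative. The number of features is known to be optimal. We show that the number of iterations is not. When $\log n\le k$, a randomized method that selects features in batches needs, in expectation, $O(k^{1/3}\log^{2/3}n)$ iterations and still only $O(k)$ features in total. An iteration correlates the features with at most two vectors and solves an auxiliary convex program. For $n\ge 4k^4$ we prove that this iteration count is optimal among forward selection methods up to a factor of $O(\log^{2/3}k)$, and that deterministic methods need $\Omega(k)$ iterations even with batches of $k$ features.

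## 1 Outline of main results

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)\in\mathbb R^n\times\mathcal Y$ be a training set with $n\ge2$ and $\|\mathbf x_i\|_\infty\le1$. Let $L:\mathbb R\times\mathcal Y\to\mathbb R$ be convex in its first argument. We look for a sparse approximate solution of

$$\min_{\mathbf w}\ c(\mathbf w)=\frac1m\sum_{i=1}^m L(\langle\mathbf w,\mathbf x_i\rangle,y_i)\quad\text{s.t.}\quad\|\mathbf w\|_1\le B. \tag{1}$$

Write $c^\star$ for the optimal value. Put $k=\lambda^2B^2/\epsilon^2$ if $L$ is $\lambda$-Lipschitz, and $k=\beta B^2/\epsilon$ if its derivative is $\beta$-Lipschitz. We assume $k\ge2$ throughout.

Shalev-Shwartz and Srebro [SS08] showed that a greedy method, which adds one feature at a time, reaches accuracy $\epsilon$ in $O(k)$ iterations. It obtains an $O(k)$-sparse predictor without ever evaluating a dense one, and this sparsity is optimal [SSZ10]. However, every iteration computes a full gradient, so the data matrix is traversed on the order of $k$ times.

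We give a randomized forward selection method that adds up to $2b$ features per iteration, for any given $b$, and traverses the data matrix at most twice per iteration. For both kinds of losses its expected number of iterations is

$$O\!\left(\frac kb+k^{1/3}\log^{2/3}n\right). \tag{2}$$

Batching therefore gives a linear speedup until $b$ is about $(k/\log n)^{2/3}$. If $\log n\le k$, this batch size yields the following (Thms. 1 and 2).

- The output always satisfies $\|\mathbf w\|_1\le B$, $\ c(\mathbf w)\le c^\star+\epsilon$ and $\|\mathbf w\|_0=O(k)$.
- The expected number of features selected during the whole run is $O(k)$.
- The expected number of iterations is $O(k^{1/3}\log^{2/3}n)$. For a Lipschitz loss this is $O((\lambda B\log n/\epsilon)^{2/3})$, in place of $O((\lambda B/\epsilon)^2)$.

If in addition $n\ge4k^4$ and $b\le k$, then every forward selection method, in the sense of Definition 1 below, needs $\Omega(k/b+k^{1/3}(\log n/\log k)^{2/3})$ iterations in the worst case. Deterministic methods, such as taking the $b$ largest coordinates of the gradient, need $\Omega(k)$ (Corollary 1).

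**Earlier work.** To our knowledge, the best previous exponent for methods of this type is $1/2$. Dubois-Taine, Bach, Berthet and Taylor [DBBT22] treat smooth objectives with $\tilde O(\epsilon^{-1/2})$ iterations, each of which selects $O(\epsilon^{-1/2})$ vertices using randomly perturbed gradients. Eq. (2) lowers the exponent to $1/3$, and extends the range of linear speedup from $b\approx k^{1/2}$ to $b\approx k^{2/3}$.

Among methods that evaluate dense predictors, acceleration and smoothing [Nes05] solve Eq. (1) in $O(\sqrt{k\log n})$ iterations. The exponent $1/3$ has recently appeared in two settings that allow dense queries.

- Karmarkar, O'Carroll and Sidford [KOS26] solve $\ell_2$-$\ell_1$ matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, matching a lower bound of [KS25]. This covers minimizing the Euclidean norm of the residual over the $\ell_1$ ball.
- The error $\tilde O(T^{-3})$ after $T$ gradients is attained on the $\ell_1$ ball in [Ouy26] for quadratics, and in [LGD+26, MBGM26] for general convex functions. These bounds scale with the Euclidean smoothness constant, which for Eq. (1) can be as large as $\beta n$.

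Our result reaches this exponent while selecting only the optimal $O(k)$ features. It holds for arbitrarily correlated features and for every loss covered by [SS08].

## 2 Problem Setting

On $\mathbb R^m$ we use the inner product $\langle\mathbf u,\mathbf v\rangle_m=\frac1m\sum_iu_iv_i$, and $\|\cdot\|$ denotes its norm. Let $X_j\in\mathbb R^m$ be the column of values of feature $j$. The upper bounds only need $\|X_j\|\le1$ for all $j$, which is weaker than $\|\mathbf x_i\|_\infty\le1$. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

To *scan* a vector $\boldsymbol\psi\in\mathbb R^m$ is to compute $\langle\boldsymbol\psi,X_j\rangle_m$ for all $j$. A gradient of $c$ is one scan, with $\psi_i=L'(\langle\mathbf w,\mathbf x_i\rangle,y_i)$.

**Definition 1** *A forward selection method with batch size $b$ is given the labels and the parameters of the problem, and accesses the features only as follows. In each iteration it first scans any number of admissible vectors. It then selects at most $b$ features and receives their columns. A vector is admissible if it has equal entries on any two examples that agree on the label and on all features selected so far. The output must be supported on the selected features. Other computation, and randomization, are unrestricted.*

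The method of [SS08] and its fully corrective variant [SSZ10] have this form with $b=1$. We count iterations, scans and selected features. As is customary for fully corrective methods, auxiliary convex programs are taken to be solved exactly, and we do not bound their cost.

It is convenient to work on the probability simplex $\Delta\subset\mathbb R^{2n}$. Let $\mathbf a_j=X_j$ and $\mathbf a_{n+j}=-X_j$, and define

$$A\mathbf p=\sum_{j=1}^{2n}p_j\mathbf a_j,\qquad f(\mathbf u)=\frac1m\sum_{i=1}^mL(Bu_i,y_i).$$

The map $\mathbf p\mapsto\mathbf w(\mathbf p)=B(p_j-p_{n+j})_{j\le n}$ sends $\Delta$ onto the $\ell_1$ ball. It satisfies $c(\mathbf w(\mathbf p))=f(A\mathbf p)$ and $\|\mathbf w(\mathbf p)\|_0\le\|\mathbf p\|_0$. Let $\mathbf z_0$ be the uniform distribution, so that $A\mathbf z_0=\mathbf 0$. We write $\mathrm{KL}$ for relative entropy and set

$$\Lambda=\log(2n)+2 .$$

If $L'$ is $\beta$-Lipschitz, then the gradient $\nabla f(\mathbf u)=(BL'(Bu_i,y_i))_{i\le m}$, taken with respect to $\langle\cdot,\cdot\rangle_m$, is Lipschitz with constant $H=\beta B^2$. (The bounds in [SS08] are written with $1/\beta$ in place of our $\beta$.)

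Sec. 3 presents and analyzes the algorithm for losses with a Lipschitz derivative. Sec. 4 passes to Lipschitz losses, and Sec. 5 proves the lower bounds. Four elementary lemmas are collected in the appendix.

## 3 A batch forward selection algorithm

The main procedure, shown in Fig. 1, is given a target value $\ell$. It maintains the span $V_t$ of the vectors it has scanned. Let $P_t$ be the orthogonal projection onto $V_t$, and let $Q_t=I-P_t$. The scans determine $P_t\mathbf a_j$ for every $j$, selected or not.

The procedure chooses a distribution $\mathbf z_t$ over the signed features, together with a vector $\mathbf v_t$ of loss at most $\ell$, such that $A\mathbf z_t$ and $\mathbf v_t$ have the same projection onto $V_t$. It draws a batch of features from $\mathbf z_t$. It then scans $\mathbf v_t$ and the predictions of the batch.

> INPUT: Level $\ell$; admissible vector $\boldsymbol\theta\in\mathbb R^m$; positive integers $T,b$
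>
> INITIALIZE: $V_1=\mathrm{span}\{\boldsymbol\theta\}$
>
> FOR $t=1,\dots,T+1$
>
> 1. Scan the vectors most recently added to $V_t$. Let $G_t(\mathbf p)=\mathrm{KL}(\mathbf p\|\mathbf z_0)+\sum_jp_j\|P_t\mathbf a_j\|^2$.
> 2. Let $(\mathbf z_t,\mathbf v_t)$, with $\mathbf v_t$ admissible, solve
> $$\min_{\mathbf p\in\Delta,\ \mathbf v\in\mathbb R^m}\ G_t(\mathbf p)+\tfrac1{18}\sqrt{\|Q_t\mathbf v\|^2+T^{-2}}\quad\text{s.t.}\quad f(\mathbf v)\le\ell,\ \ P_t\mathbf v=P_tA\mathbf p. \tag{3}$$
> If Eq. (3) is infeasible or its value exceeds $\Lambda$, REJECT and stop.
> 3. If $t\le T$, let $\hat{\mathbf z}_t$ be the average of $b$ independent random vectors $\mathbf q\in\Delta$ with $\|\mathbf q\|_0\le2$, $\ \mathbb E\,\mathbf q=\mathbf z_t$ and $\langle\boldsymbol\theta,A\mathbf q\rangle_m=\langle\boldsymbol\theta,A\mathbf z_t\rangle_m$ (Lemma 6). Select the features in its support, and set $V_{t+1}=V_t+\mathrm{span}\{\mathbf v_t,A\hat{\mathbf z}_t\}$.
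>
> OUTPUT: A minimizer of $f(A\mathbf p)$ over $\mathbf p\in\mathrm{conv}\{\hat{\mathbf z}_1,\dots,\hat{\mathbf z}_T\}$

Figure 1: Batch selection for a given level.

The complete algorithm, in Fig. 2, searches for the right level.

> INPUT: Training set; $\ell_1$ bound $B$; accuracy $\epsilon$; positive integer $b$
>
> ASSUMPTION: $L$ is convex and $L'$ is $\beta$-Lipschitz; $H=\beta B^2$
>
> INITIALIZE: Scan $\nabla f(\mathbf 0)$ and select $j\in\arg\min_j\langle\nabla f(\mathbf 0),\mathbf a_j\rangle_m$. Set $\mathbf p=\mathbf e^j$ and $\underline c=f(\mathbf 0)+\langle\nabla f(\mathbf 0),\mathbf a_j\rangle_m$.
>
> WHILE $\Gamma:=f(A\mathbf p)-\underline c>\epsilon$
>
> 1. Let $T$ be the least positive integer with $\ 76\Lambda/T^{3/2}+40/\sqrt{bT}\le\sqrt{\Gamma/(128H)}$.
> 2. Run Fig. 1 with $\ell=\underline c+\Gamma/2$ and $\boldsymbol\theta=\nabla f(A\mathbf p)$.
> 3. If it rejects, set $\underline c=\ell$. If it outputs $\mathbf p'$ with $f(A\mathbf p')\le\underline c+3\Gamma/4$, set $\mathbf p=\mathbf p'$. Otherwise change nothing.
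>
> OUTPUT: $\mathbf w(\mathbf p)$

Figure 2: A batch selection algorithm for Eq. (1) when $L$ has a Lipschitz derivative.

Several ingredients come from earlier work. The sampling step is a form of Maurey's argument [Pis81], and the outer loop is that of level methods [LNN95]. Entropy projections onto accumulated constraints are used in totally corrective boosting [KW99], there over examples rather than features. The quadratic term in $G_t$ resembles second-order corrections for multiplicative weights [SL14]. Charging a lack of progress to newly learned directions of the matrix is a principle of [KOS26].

**Theorem 1** *Let $L$ be convex with a $\beta$-Lipschitz derivative, let $\|X_j\|\le1$ for all $j$, and let $k=\beta B^2/\epsilon\ge2$. For an integer $b\ge1$ put $T_\star=k/b+(k\Lambda^2)^{1/3}$. The algorithm in Fig. 2 is a forward selection method with batch size $2b$ and at most two scans per iteration. Its expected total number of iterations is $O(T_\star)$, and its output always satisfies*

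$$\|\mathbf w\|_1\le B,\qquad c(\mathbf w)\le c^\star+\epsilon,\qquad\|\mathbf w\|_0=O(bT_\star).$$

*If $\log n\le k$ and $b=\lceil(k/\Lambda)^{2/3}\rceil$, then $T_\star=O(k^{1/3}\log^{2/3}n)$, and both $\|\mathbf w\|_0$ and the expected number of selected features are $O(k)$.*

The proof rests on three lemmas about Fig. 1. The first shows that the procedure is well defined and that a rejection is always correct.

**Lemma 1** *If Eq. (3) is feasible, it has a minimizer with $\mathbf v$ admissible. If the procedure rejects, then $\ell<c^\star$.*

**Proof** The feasible set is closed and the objective is continuous. The constraints bound $\mathbf p$ and $P_t\mathbf v$, and the objective tends to infinity with $\|Q_t\mathbf v\|$. So a minimizer exists.

Let $E$ be the orthogonal projection onto the admissible vectors. It averages over each class of examples that agree on the label and on the selected features. By induction $V_t$ consists of admissible vectors, so $P_tE\mathbf v=P_t\mathbf v$. Together with $\|E\mathbf v\|\le\|\mathbf v\|$ this gives $\|Q_tE\mathbf v\|\le\|Q_t\mathbf v\|$. Jensen's inequality gives $f(E\mathbf v)\le f(\mathbf v)$. Hence $\mathbf v$ may be replaced by $E\mathbf v$.

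Finally, suppose $\ell\ge c^\star$, and let $\mathbf p^\star$ minimize $f(A\mathbf p)$ over $\Delta$. Then $(\mathbf p^\star,A\mathbf p^\star)$ is feasible for every $t$, with value at most $\log(2n)+1+\sqrt2/18<\Lambda$. □

For $1\le t\le T$, define the sampling error and the residual by

$$\mathbf e_t=A(\hat{\mathbf z}_t-\mathbf z_t),\qquad\mathbf r_t=Q_t(A\hat{\mathbf z}_t-\mathbf v_t).$$

The equality constraint in Eq. (3) gives

$$A\hat{\mathbf z}_t-\mathbf v_t=\mathbf r_t+P_t\mathbf e_t. \tag{4}$$

Since $\mathbf r_t\in V_{t+1}\cap V_t^\perp$, the residuals are mutually orthogonal. The next lemma is the main step. It says that, apart from sampling errors, their lengths sum to $O(\Lambda)$. A typical residual thus has length $O(\Lambda/T)$, and averaging orthogonal vectors gains a further factor of $\sqrt T$.

**Lemma 2** *In every run of Fig. 1 that does not reject,*

$$\sum_{t=1}^T\|\mathbf r_t\|\le19\Lambda+3\sum_{t=1}^T\|\mathbf e_t\|.$$

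**Proof** Let $\Pi_t=P_{t+1}-P_t$, the projection onto $V_{t+1}\cap V_t^\perp$. Set $\hat{\mathbf z}_0=\mathbf z_0$ and $\mathbf e_0=\mathbf 0$, and write

$$\Phi_t=G_t(\mathbf z_t),\quad\delta_t=\mathrm{KL}(\mathbf z_t\|\mathbf z_{t-1}),\quad\nu_t=\sum_jz_{t+1,j}\|\Pi_t\mathbf a_j\|^2,\quad\mu_t=\|\Pi_tA\mathbf z_{t+1}\|.$$

Then $\Phi_1\ge\delta_1$, $\ \Phi_{T+1}\le\Lambda$, and $G_t(\mathbf z_{t+1})=\Phi_{t+1}-\nu_t$. Fix $1\le t\le T$.

We first bound $\|Q_t\mathbf v_t\|$. The gradient at $\mathbf v_t$ of the square root in Eq. (3) is

$$\boldsymbol\xi_t=\frac{Q_t\mathbf v_t}{\sqrt{\|Q_t\mathbf v_t\|^2+T^{-2}}}.$$

Because $V_t\subseteq V_{t+1}$, the pair $(\mathbf z_{t+1},\mathbf v_{t+1})$ is feasible for the program of iteration $t$. Lemma 4 gives

$$\Phi_{t+1}-\nu_t-\Phi_t\ \ge\ \delta_{t+1}+\tfrac1{18}\langle\boldsymbol\xi_t,\mathbf v_t-\mathbf v_{t+1}\rangle_m .$$

In particular $\delta_{t+1}$ is finite. The inequality $x^2/\sqrt{x^2+\tau^2}\ge x-\tau$, for $x\ge0$ and $\tau>0$, shows that $\langle\boldsymbol\xi_t,\mathbf v_t\rangle_m\ge\|Q_t\mathbf v_t\|-1/T$. The vector $\boldsymbol\xi_t$ has norm at most one and lies in the range of $\Pi_t$, which is contained in $V_{t+1}$. The equality constraint of iteration $t+1$ therefore gives $\langle\boldsymbol\xi_t,\mathbf v_{t+1}\rangle_m=\langle\boldsymbol\xi_t,A\mathbf z_{t+1}\rangle_m\le\mu_t$. Hence

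$$\|Q_t\mathbf v_t\|\le18(\Phi_{t+1}-\Phi_t-\nu_t-\delta_{t+1})+\mu_t+1/T. \tag{5}$$

Next we bound $\mu_t$. Let $h(\mathbf p,\mathbf q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. Lemma 5, applied to the vectors $\Pi_t\mathbf a_j$, shows that for every $\mathbf p\in\Delta$,

$$\|\Pi_tA(\mathbf p-\mathbf z_{t+1})\|\le\nu_t+2h(\mathbf p,\mathbf z_{t+1}). \tag{6}$$

The same lemma gives $h(\mathbf z_{t-1},\mathbf z_t)\le\delta_t$ and $h(\mathbf z_t,\mathbf z_{t+1})\le\delta_{t+1}$. Since $\sqrt h$ is a metric, $h(\mathbf z_{t-1},\mathbf z_{t+1})\le2\delta_t+2\delta_{t+1}$.

We have $A\hat{\mathbf z}_{t-1}\in V_t$; for $t=1$ this holds because $A\mathbf z_0=\mathbf 0$. Thus $\Pi_tA\mathbf z_{t-1}=-\Pi_t\mathbf e_{t-1}$, and Eq. (6) with $\mathbf p=\mathbf z_{t-1}$ yields

$$\mu_t\le\|\mathbf e_{t-1}\|+\nu_t+4\delta_t+4\delta_{t+1}. \tag{7}$$

Similarly, $A\hat{\mathbf z}_t\in V_{t+1}$ implies $Q_tA\hat{\mathbf z}_t=\Pi_tA\mathbf z_t+\Pi_t\mathbf e_t$. Eq. (6) with $\mathbf p=\mathbf z_t$ yields

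$$\|Q_tA\hat{\mathbf z}_t\|\le\|\mathbf e_t\|+\mu_t+\nu_t+2\delta_{t+1}. \tag{8}$$

Add Eqs. (5) and (8), and substitute Eq. (7) for both occurrences of $\mu_t$:

$$\|\mathbf r_t\|\le18(\Phi_{t+1}-\Phi_t)+8(\delta_t-\delta_{t+1})-15\nu_t+\frac1T+2\|\mathbf e_{t-1}\|+\|\mathbf e_t\|.$$

Summing over $t$ and using $\delta_1\le\Phi_1$, we get $\sum_t\|\mathbf r_t\|\le18\Lambda+1+3\sum_t\|\mathbf e_t\|$. □

We now average over the iterations with a short residual. The set of these iterations has to be defined without reference to the current sample, so that the sampling errors remain a martingale difference sequence.

**Lemma 3** *With probability at least $1/2$, either Fig. 1 rejects, or there exist $\bar{\mathbf p}\in\mathrm{conv}\{\hat{\mathbf z}_1,\dots,\hat{\mathbf z}_T\}$ and $\bar{\mathbf v}\in\mathbb R^m$ such that*

$$f(\bar{\mathbf v})\le\ell,\qquad\langle\boldsymbol\theta,A\bar{\mathbf p}-\bar{\mathbf v}\rangle_m=0,\qquad\|A\bar{\mathbf p}-\bar{\mathbf v}\|\le\frac{76\Lambda}{T^{3/2}}+\frac{40}{\sqrt{bT}}.$$

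**Proof** Let

$$d_t=\|A\mathbf z_t-\mathbf v_t\|,\qquad\gamma=\frac{38\Lambda}T+\frac{16}{\sqrt b},\qquad J=\{t\le T:d_t\le\gamma\}.$$

If the procedure rejects, then from that iteration on we put $\mathbf e_t=\mathbf 0$ and leave $t$ out of $J$. The set $J$ is used only in the analysis.

Both $P_t$ and the event $t\in J$ are determined before the $t$-th batch is drawn. Given the past, $\mathbf e_t$ has mean zero and $\mathbb E\|\mathbf e_t\|^2\le1/b$, since it is the centered average of $b$ independent vectors of norm at most one. Therefore

$$Y=\sum_{t\le T}\|\mathbf e_t\|^2+\Big\|\sum_{t\in J}P_t\mathbf e_t\Big\|^2$$

has expectation at most $2T/b$. By Markov's inequality, $Y\le4T/b$ with probability at least $1/2$. Assume that this holds and that the procedure does not reject.

By Cauchy–Schwarz, $\sum_t\|\mathbf e_t\|\le2T/\sqrt b$. Eq. (4) gives $A\mathbf z_t-\mathbf v_t=\mathbf r_t-Q_t\mathbf e_t$, so $d_t$ and $\|\mathbf r_t\|$ differ by at most $\|\mathbf e_t\|$. Lemma 2 then implies

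$$\sum_td_t\le19\Lambda+8T/\sqrt b=\gamma T/2,$$

and hence $|J|\ge T/2$. By orthogonality of the residuals,

$$\Big\|\sum_{t\in J}\mathbf r_t\Big\|\le\Big(\sum_{t\in J}(\gamma+\|\mathbf e_t\|)^2\Big)^{1/2}\le\gamma\sqrt T+2\sqrt{T/b}.$$

Let $\bar{\mathbf p}$ and $\bar{\mathbf v}$ be the averages of $\hat{\mathbf z}_t$ and $\mathbf v_t$ over $t\in J$. By Eq. (4),

$$\|A\bar{\mathbf p}-\bar{\mathbf v}\|\le\frac2T\left(\gamma\sqrt T+4\sqrt{T/b}\right)=\frac{76\Lambda}{T^{3/2}}+\frac{40}{\sqrt{bT}}.$$

Convexity gives $f(\bar{\mathbf v})\le\ell$. Finally, $\boldsymbol\theta$ is orthogonal to $\mathbf e_t$ by the sampling rule, and to $A\mathbf z_t-\mathbf v_t$ because $\boldsymbol\theta\in V_t$. □

**Proof** [of Thm. 1] The vectors $\nabla f(\mathbf 0)$, $\nabla f(A\mathbf p)$ and $A\hat{\mathbf z}_t$ are admissible, and so is $\mathbf v_t$ by Lemma 1. Eq. (3) involves unselected features only through the vectors $P_t\mathbf a_j$. So the algorithm is a forward selection method with the stated batch size and number of scans.

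Initially $\underline c\le c^\star$ by convexity, and $\Gamma\le H/2$ by smoothness. Lemma 1 shows that $\underline c\le c^\star$ is maintained. The output is therefore $\epsilon$-accurate.

We claim that each pass through the loop shrinks $\Gamma$ to at most $3\Gamma/4$ with conditional probability at least $1/2$. A rejection halves $\Gamma$. It remains to consider the second alternative of Lemma 3. Put $\mathbf u=A\bar{\mathbf p}$ and $\Gamma'=f(\mathbf u)-\underline c\ge0$. By convexity and the orthogonality to $\boldsymbol\theta$,

$$f(\mathbf u)\le f(\bar{\mathbf v})+\langle\nabla f(\mathbf u)-\boldsymbol\theta,\mathbf u-\bar{\mathbf v}\rangle_m\le\ell+\|\nabla f(\mathbf u)-\boldsymbol\theta\|\sqrt{\frac{\Gamma}{128H}}.$$

Lemma 7, applied to $\bar{\mathbf p}$ and to $\mathbf p$, gives $\|\nabla f(\mathbf u)-\boldsymbol\theta\|\le\sqrt{2H\Gamma'}+\sqrt{2H\Gamma}$. Thus

$$\Gamma'\le\frac\Gamma2+\frac{\sqrt{\Gamma\Gamma'}+\Gamma}8\le\frac{11\Gamma}{16}+\frac{\Gamma'}{16},$$

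so $\Gamma'\le11\Gamma/15<3\Gamma/4$. The output of Fig. 1 is at least as good as $\bar{\mathbf p}$, and the claim follows.

Since $\Gamma\le H/2$, a pass with gap $\Gamma$ takes at most

$$T+1=O\!\left(\frac H{b\Gamma}+\Big(\frac{H\Lambda^2}{\Gamma}\Big)^{1/3}\right)$$

iterations. The gap never increases. By the claim, for each $i\ge0$ the expected number of passes with $(4/3)^i\epsilon<\Gamma\le(4/3)^{i+1}\epsilon$ is at most two. Summing the two resulting geometric series bounds the expected number of iterations by $O(T_\star)$.

Every value of $\mathbf p$ is either a vertex or the output of a single pass. It therefore has $O(bT_\star)$ nonzero entries.

If $\log n\le k$, then $\Lambda\le3k$, and the stated batch size is $\Theta((k/\Lambda)^{2/3})$. This gives $T_\star=O((k\Lambda^2)^{1/3})$ and $bT_\star=O(k)$. □

## 4 Extending the guarantee to Lipschitz-convex losses

As in [SS08], we replace a nonsmooth loss by its Moreau envelope

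$$\tilde L(\alpha,y)=\inf_v\ \tfrac\beta2v^2+L(\alpha-v,y).$$

If $L$ is convex and $\lambda$-Lipschitz, then $\tilde L$ is convex, has a $\beta$-Lipschitz derivative, and satisfies $\tilde L\le L\le\tilde L+\lambda^2/(2\beta)$. See Lemma 3 of [SS08] and its proof.

**Theorem 2** *Let $L$ be convex and $\lambda$-Lipschitz, let $\|X_j\|\le1$ for all $j$, and let $k=\lambda^2B^2/\epsilon^2\ge2$. Run Fig. 2 on $\tilde L$ with $\beta=\lambda^2/\epsilon$ and accuracy $\epsilon/2$. Then all conclusions of Thm. 1 hold for $L$ with this value of $k$. In particular, if $\log n\le k$ and $b=\lceil(k/\Lambda)^{2/3}\rceil$, the output satisfies*

$$\|\mathbf w\|_1\le B,\qquad c(\mathbf w)\le c^\star+\epsilon,\qquad\|\mathbf w\|_0=O\!\left(\frac{\lambda^2B^2}{\epsilon^2}\right),$$

*and the expected number of iterations is $O\big((\lambda B\log n/\epsilon)^{2/3}\big)$.*

**Proof** The smoothed problem has $\beta B^2/(\epsilon/2)=2k$, so the bounds of Thm. 1 change only by constant factors. Let $\tilde c$ be its objective and $\tilde c^\star$ its optimal value. Since $\tilde c\le c\le\tilde c+\epsilon/2$,

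$$c(\mathbf w)\le\tilde c(\mathbf w)+\epsilon/2\le\tilde c^\star+\epsilon\le c^\star+\epsilon.\qquad\square$$

## 5 Lower bounds for forward selection

Call a training set *realizable* if $\|\mathbf x_i\|_\infty\le1$ and $y_i=\langle\mathbf w^\star,\mathbf x_i\rangle$ for all $i$, for some $\mathbf w^\star$ with $\|\mathbf w^\star\|_1\le B$. Let

$$R(\mathbf w)=\frac1m\sum_i(\langle\mathbf w,\mathbf x_i\rangle-y_i)^2 .$$

The bounds below allow any number of scans per iteration and place no limit on the norm of the output. The term of order $1/(bT)$ is the known sparsity barrier [SSZ10]. For the other terms we hide the classical chain quadratic [Nes04, Sec. 2.1.2] in nested sets of features.

**Theorem 3** *Fix a forward selection method with batch size $b$ that runs for $T$ iterations.*

*(a) Let $1\le s\le2T$ be an integer and let $n\ge(2bT)^{s+1}$. There is a realizable training set on which, with probability at least $1/2$, the output satisfies*

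$$R(\mathbf w)\ge B^2\max\left\{\frac1{4bT},\ \frac{s^2}{256\,T^3}\right\}.$$

*(b) If the method is deterministic and $n\ge(b+2)T$, there is a realizable training set on which $R(\mathbf w)\ge B^2/(64T)$.*

*On these training sets the mean absolute error of every $\mathbf w$ is at least $\sqrt{R(\mathbf w)/2}$.*

**Proof** In each construction the examples are indexed by all sign vectors $\boldsymbol\sigma$ of a given length, and $\langle\mathbf w,\mathbf x\rangle-y$ is linear in $\boldsymbol\sigma$. The last assertion is then Khintchine's inequality $\mathbb E|\sum_i\sigma_ir_i|\ge(\frac12\sum_ir_i^2)^{1/2}$ [Sza76]. Features not mentioned in a construction are identically zero. In (a) it suffices to give one training set for each term of the maximum.

For the first term take $x_j=\sigma_j$ and $w^\star_j=B/(2bT)$ for $j\le2bT$. The output vanishes on at least $bT$ of these coordinates, so $R(\mathbf w)\ge B^2/(4bT)$.

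*The chain.* Let $M=2T$, and split $1,\dots,M$ into $\lceil M/s\rceil\le2M/s$ consecutive blocks of length at most $s$. Give each block its own pool of features, with different pools disjoint. We will choose nonempty sets $S_1,\dots,S_M$ such that the sets of each block lie in its pool and are strictly decreasing.

Let $\mathbf u_i\in\{0,1\}^n$ be the indicator of $S_i$, and let $\mathbf u_{M+1}=\mathbf 0$. For $\boldsymbol\sigma\in\{\pm1\}^M$ define the example

$$\mathbf x=\frac12\sum_{i=1}^M\sigma_i(\mathbf u_i-\mathbf u_{i+1}),\qquad y=\frac\eta2\sum_{i=1}^M\sigma_i,\qquad\text{where }\ \eta=\frac{Bs}{2M^2}.$$

For each feature $j$, the set $\{i:j\in S_i\}$ is either empty or an interval $[\alpha,\omega]$. In the first case $x_j=0$. In the second, $x_j=(\sigma_\omega-\sigma_{\alpha-1})/2$, with $\sigma_0=0$. So $\|\mathbf x\|_\infty\le1$. Moreover,

$$R(\mathbf w)=\frac14\sum_{i=1}^M\big(\langle\mathbf u_i-\mathbf u_{i+1},\mathbf w\rangle-\eta\big)^2. \tag{9}$$

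To define $\mathbf w^\star$, pick for each $i$ a feature in $S_i\setminus S_{i+1}$, where $S_{M+1}=\emptyset$. Give it weight $\eta(M+1-i)$ if $i$ ends a block, and weight $\eta$ otherwise. Then $\langle\mathbf u_i,\mathbf w^\star\rangle=\eta(M+1-i)$ for all $i$, so $R(\mathbf w^\star)=0$. Each block carries weight at most $\eta M$, so $\|\mathbf w^\star\|_1\le2\eta M^2/s=B$.

Call a run *slow* if, for every $t$, the features selected in iteration $t$ avoid $\bigcup_{i>t}S_i$. The output of a slow run has $\langle\mathbf u_i,\mathbf w\rangle=0$ for all $i>T$. By Eq. (9),

$$R(\mathbf w)\ge\frac{T\eta^2}4=\frac{B^2s^2}{256\,T^3}. \tag{10}$$

*What a scan reveals.* Suppose that the columns received before iteration $t$ depend only on $\sigma_1,\dots,\sigma_{t-1}$. An admissible vector $\psi$ is then a function of these signs and of $\sum_i\sigma_i$. By symmetry, $g_i=\mathbb E_{\boldsymbol\sigma}[\psi\sigma_i]$ takes the same value for all $i\ge t$. The result of the scan telescopes to

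$$\mathbb E_{\boldsymbol\sigma}[\psi\,\mathbf x]=\frac12\sum_{i<t}g_i(\mathbf u_i-\mathbf u_{i+1})+\frac12g_t\mathbf u_t, \tag{11}$$

which involves only $S_1,\dots,S_t$.

Define a simulated run as follows. Scans in iteration $t$ are answered by Eq. (11). The column of a feature selected in iteration $t$ is computed as though the feature belonged to no $S_i$ with $i>t$, so it depends only on $\sigma_1,\dots,\sigma_t$. The set $F_t$ selected in iteration $t$ of the simulation is a function of $S_1,\dots,S_t$ and of the method's random bits. If every $F_t$ avoids $\bigcup_{i>t}S_i$, then by induction the simulation coincides with the true run, and that run is slow.

*Part (a).* Let $q=2bT$ and use pools of size $q^s$. This takes at most $2Tq^s\le n$ features. Draw the first set of each block as a uniformly random $1/q$ fraction of its pool. Draw each later set as a uniformly random $1/q$ fraction of its predecessor.

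Given $S_1,\dots,S_t$, a fixed feature lies in $\bigcup_{i>t}S_i$ with probability at most $1/q$, because it belongs to at most one pool and the sets in a pool are nested. The run therefore fails to be slow with probability at most $bT/q=1/2$. By averaging, some fixed choice of the sets gives Eq. (10) with probability at least $1/2$ over the method's random bits.

*Part (b).* Use a single block, so $s=2T$, and let $S_1=\{1,\dots,n\}$. For $t<M$, obtain $S_{t+1}$ from $S_t$ by deleting $F_t$ and one further element, where $F_t=\emptyset$ for $t>T$. This is well defined because $F_t$ depends only on $S_1,\dots,S_t$. The sets are nonempty because $n\ge bT+2T$. The run is slow, and Eq. (10) gives $R(\mathbf w)\ge B^2/(64T)$. □

**Corollary 1** *Consider the loss $\frac\beta2(\alpha-y)^2$ with $k=\beta B^2/\epsilon$, or the loss $\lambda|\alpha-y|$ with $k=\lambda^2B^2/\epsilon^2$. Assume $k\ge2$, $\ b\le k$, $\ n\ge4k^4$ and $\log n\le k$. Suppose that a forward selection method with batch size $b$ reaches accuracy $\epsilon$ within $T$ iterations, with probability greater than $1/2$, on every realizable training set. Then*

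$$T=\Omega\!\left(\frac kb+k^{1/3}\Big(\frac{\log n}{\log k}\Big)^{2/3}\right).$$

*If the method is deterministic, then $T\ge k/128$.*

**Proof** Both claims hold when $T>k$, so assume $T\le k$. For either loss, accuracy $\epsilon$ on the training sets of Thm. 3 implies $R(\mathbf w)\le2B^2/k$.

Put $\kappa=\log n/\log(2k^2)\ge2$ and $s=\min\{T,\lfloor\kappa\rfloor-1\}$. Since $2bT\le2k^2$, part (a) applies. It gives $bT\ge k/8$ and $T^3\ge ks^2/512$. If $s=T$, then $T\ge k/512$, which suffices. Otherwise $s\ge\kappa/3$, and the bound follows. The deterministic claim follows from part (b). □

By Markov's inequality, the same lower bound holds for the expected number of iterations of a method that is always correct. In the range of the corollary, Eq. (2) is thus optimal up to a constant when its first term dominates, and up to $O(\log^{2/3}k)$ otherwise. We do not know whether this last factor can be removed.

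## A Technical Lemmas

The following facts are standard, and we prove them in the forms used above. The first is a Pythagorean inequality for relative entropy.

**Lemma 4** *Let $G(\mathbf p)$ be $\mathrm{KL}(\mathbf p\|\mathbf z_0)$ plus a linear function, and let $\phi:\mathbb R^m\to\mathbb R$ be differentiable. Suppose that $(\mathbf z,\mathbf v)$ minimizes $G(\mathbf p)+\phi(\mathbf u)$ over a convex set $K\subseteq\Delta\times\mathbb R^m$. Then for all $(\mathbf p,\mathbf u)\in K$,*

$$G(\mathbf p)-G(\mathbf z)\ge\mathrm{KL}(\mathbf p\|\mathbf z)+\langle\nabla\phi(\mathbf v),\mathbf v-\mathbf u\rangle_m .$$

**Proof** For $0<\tau<1$ let $(\mathbf p_\tau,\mathbf u_\tau)=(1-\tau)(\mathbf z,\mathbf v)+\tau(\mathbf p,\mathbf u)$. Expanding the logarithms gives

$$(1-\tau)G(\mathbf z)+\tau G(\mathbf p)-G(\mathbf p_\tau)=(1-\tau)\mathrm{KL}(\mathbf z\|\mathbf p_\tau)+\tau\,\mathrm{KL}(\mathbf p\|\mathbf p_\tau).$$

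By optimality, $G(\mathbf p_\tau)-G(\mathbf z)\ge\phi(\mathbf v)-\phi(\mathbf u_\tau)$. Therefore

$$G(\mathbf p)-G(\mathbf z)\ge\mathrm{KL}(\mathbf p\|\mathbf p_\tau)+\frac{\phi(\mathbf v)-\phi(\mathbf u_\tau)}\tau .$$

Let $\tau\to0$ and use the lower semicontinuity of $\mathrm{KL}$. □

The second concerns the squared Hellinger distance $h(\mathbf p,\mathbf q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$.

**Lemma 5** *For $\mathbf p,\mathbf q\in\Delta$ we have $h(\mathbf p,\mathbf q)\le\mathrm{KL}(\mathbf p\|\mathbf q)$. If $\|\mathbf g_j\|\le1$ for all $j$, then*

$$\Big\|\sum_j(p_j-q_j)\mathbf g_j\Big\|\le\sum_jq_j\|\mathbf g_j\|^2+2h(\mathbf p,\mathbf q).$$

**Proof** From $\log x\le x-1$ we get

$$\mathrm{KL}(\mathbf p\|\mathbf q)=-2\sum_jp_j\log\sqrt{q_j/p_j}\ge2-2\sum_j\sqrt{p_jq_j}=h(\mathbf p,\mathbf q).$$

With $d_j=\sqrt{p_j}-\sqrt{q_j}$ we have $p_j-q_j=d_j^2+2d_j\sqrt{q_j}$. Hence

$$|p_j-q_j|\,\|\mathbf g_j\|\le d_j^2+2|d_j|\sqrt{q_j}\,\|\mathbf g_j\|\le2d_j^2+q_j\|\mathbf g_j\|^2 .$$

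Summing over $j$ proves the second claim. □

The third allows sparse sampling that preserves one linear functional exactly.

**Lemma 6** *For $\mathbf z\in\Delta$ and $\mathbf s\in\mathbb R^{2n}$ there is a random $\mathbf q\in\Delta$ with $\mathbb E\,\mathbf q=\mathbf z$ that always satisfies $\|\mathbf q\|_0\le2$ and $\langle\mathbf s,\mathbf q\rangle=\langle\mathbf s,\mathbf z\rangle$.*

**Proof** Subtract a constant from all entries of $\mathbf s$ so that $\langle\mathbf s,\mathbf z\rangle=0$, and let $Z=\sum_{s_i>0}z_is_i=\sum_{s_j<0}z_j|s_j|$. For each $j$ with $s_j=0$, take $\mathbf q=\mathbf e^j$ with probability $z_j$. If $Z>0$, then for each pair with $s_i>0>s_j$ take

$$\mathbf q=\frac{|s_j|\mathbf e^i+s_i\mathbf e^j}{s_i+|s_j|}\qquad\text{with probability}\qquad\frac{z_iz_j(s_i+|s_j|)}Z .$$

Every outcome lies in $\Delta$ and is orthogonal to $\mathbf s$. The weighted sum of the outcomes is $\mathbf z$, which also shows that the probabilities sum to one. □

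The last says that nearly optimal feasible points have nearly the same gradient.

**Lemma 7** *Let $f$ be convex with an $H$-Lipschitz gradient on $\mathbb R^m$, and let $\mathbf p^\star$ minimize $f(A\mathbf p)$ over $\Delta$. For all $\mathbf p\in\Delta$,*

$$\|\nabla f(A\mathbf p)-\nabla f(A\mathbf p^\star)\|^2\le2H\big(f(A\mathbf p)-f(A\mathbf p^\star)\big).$$

**Proof** By [Nes04, Thm. 2.1.5], for all $\mathbf u,\mathbf v$,

$$\|\nabla f(\mathbf u)-\nabla f(\mathbf v)\|^2\le2H\big(f(\mathbf u)-f(\mathbf v)-\langle\nabla f(\mathbf v),\mathbf u-\mathbf v\rangle_m\big).$$

Take $\mathbf u=A\mathbf p$ and $\mathbf v=A\mathbf p^\star$. The inner product is nonnegative by the optimality of $\mathbf p^\star$. □
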